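\documentclass[11pt,a4paper]{article}
\usepackage[margin=1.2in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{lemma}{Lemma}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]

\DeclareMathOperator{\dist}{d}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\ball}{ball}

\title{The Time to Stop Together:\\ A Bandwidth Hierarchy for Firing Squads in Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper studies how soon the $n$ nodes of a synchronous network, woken at
different times and ignorant of the diameter $D$, can all stop in the same
round. With unbounded messages $2D+2$ rounds suffice. With messages of
$O(n\log n)$ bits, the diameter algorithm of Almeida, Baquero and Cunha gives
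$3D+1$. We show that an infinite hierarchy lies in between. Fix an integer
$k\ge1$ and $\varepsilon>0$. Let the bandwidth lie between
$n^{1+1/(2^{k+1}-1)+\varepsilon}$ and $n^{1+1/(2^k-1)-\varepsilon}$, and let
$D$ lie between a large constant and a small power of $n$. Then the optimal time
for randomized algorithms is $2D+\Theta(D^{k/(k+1)})$. In particular, it is
$2D+\Theta(\sqrt D)$ for all bandwidths from $n^{4/3+\varepsilon}$ to
$n^{2-\varepsilon}$. If $n$ is known, a deterministic algorithm attains the
second term up to a factor polylogarithmic in $n$.
\end{abstract}

\section{Introduction}

This paper concerns simultaneous termination in synchronous networks with
variable start times. In this model Almeida, Baquero and Cunha~\cite{ABC}
compute the eccentricities, the radius and the diameter $D$ of an $n$-node
network, so that these values can configure other algorithms. Their nodes stop in
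different rounds. If the next algorithm needs a synchronized start, all nodes
should instead stop, or \emph{fire}, in the same round. This is the firing squad
problem~\cite{Moore}. We ask what simultaneity costs at the large bandwidths
considered in~\cite{ABC}. As in that paper, the constant in front of $D$ matters.

Two solutions can be read off from~\cite{ABC}, once nodes also propagate a round
counter. With $O(n\log n)$ bits per message, everybody knows $D$ by round $3D+1$
and can fire in that round. With $O(n^2\log n)$ bits, everybody knows the whole
graph by round $2D+2$ and can fire then. The second bound is optimal up to an
additive constant, because on a path of unknown length a signal must travel to
the far end and back. For $B$-bit messages with $B$ much smaller than $n^2/D$, we
know of no earlier bound better than $3D+O(1)$.

To fire together, however, nodes do not need the diameter. They need a
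\emph{common upper bound} on it. A sharper bound permits an earlier deadline but
takes longer to obtain, and we determine this trade-off. Put
\[
  \gamma_k=\frac1{2^{k+1}-1},\qquad\text{so that}\qquad
  \gamma_0=1,\quad\gamma_1=\tfrac13,\quad\gamma_2=\tfrac17,\quad\dots
\]
Fix $k\ge1$ and $\varepsilon>0$. Suppose that $n$ is large,
$n^{1+\gamma_k+\varepsilon}\le B\le n^{1+\gamma_{k-1}-\varepsilon}$ and
$D_0\le D\le n^\delta$, for suitable positive constants $D_0(k)$ and
$\delta(k,\varepsilon)$. Then, for randomized algorithms:
\begin{itemize}
\item the best upper bound on the diameter that can be guaranteed by round
$2D+s$ is $D+\Theta(D/s^{1/k})$, for $2\le s\le cD$ and a constant $c(k)>0$; and
\item the optimal firing time is $2D+\Theta(D^{k/(k+1)})$.
\end{itemize}
Thus the excess over $2D$ has order $D^{1/2}$ for bandwidth exponents strictly
between $4/3$ and $2$, order $D^{2/3}$ between $8/7$ and $4/3$, order $D^{3/4}$
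between $16/15$ and $8/7$, and so on. Our algorithm works for every $D$, needs no
knowledge of $n$, and always fires correctly and on time. Only its message size
bound is probabilistic. If $n$ is known, a deterministic version fires by round
$2D+O((D\log n)^{k/(k+1)}+\log^kn)$.

The bandwidth $O(n\log n)$ of~\cite{ABC} lies below all these ranges, and there
our bounds are not tight. We show that more than $2.01D$ rounds are needed when
$600\le D\le\log n/\log\log n$. If $n$ is known, $(2+o(1))D$ rounds suffice
once $D\ge2^{C(\log\log n)^2}$ for a large constant $C$.

Section~\ref{sec:model} fixes the model. Section~\ref{sec:alg} gives the
algorithm and its analysis, and Section~\ref{sec:lower} gives the lower bounds.
Earlier work is compared in Section~\ref{sec:related}, and
Section~\ref{sec:concl} concludes.

\section{Network Model and Notation}
\label{sec:model}

We use the model of~\cite{ABC}. The network is a connected, unweighted,
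undirected graph $G=(V,E)$ with $n\ge2$ nodes, which have distinct
$O(\log n)$-bit identifiers. In each round every active node sends messages,
receives the messages sent to it, and changes state. There are no failures, and
local computation is unrestricted.

All nodes begin in one \emph{quiescent} state, in which they neither send nor
fire. A node becomes active when it receives a message or is woken by the
environment; in the latter case it is an \emph{initiator}. We write $\tau_u$ for
the round after which $u$ is first active, and number rounds so that
$\min_u\tau_u=0$.

An algorithm \emph{solves the firing squad problem with bandwidth $B$} if, for
every network and every schedule of initiators, the following holds with
probability at least $9/10$: no message has more than $B=B(n)$ bits, and all
nodes fire in the same round. It \emph{bounds the diameter with bandwidth $B$} if
the last requirement is replaced by: every node outputs a number that is at least
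$\diam(G)$. A guarantee on the time or on the output, for networks of a given
diameter, is understood as a further part of this event.

Our algorithms send the same message to all neighbors. Our lower bounds allow
different messages on different links, shared random bits, and nodes that are
told $n$ and their neighbors' identifiers on waking. They use a single initiator.

We write $\dist(u,w)$ for distance in $G$, $\dist_W(u,w)$ for distance in a
weighted graph $W$, and $\ball(u,r)=\{w:\dist(u,w)\le r\}$. Logarithms are binary.

\section{Algorithm}
\label{sec:alg}

Figure~\ref{fig:alg} shows the algorithm. Nodes build a sequence of
\emph{sketches} $W_0,W_1,\dots$. These are sparse weighted graphs on $V$ whose
distances are at least those of $G$. The sketch $W_j$ has \emph{scale}
$\ell_j=6k\mu2^j$, where $\mu=1$ in the randomized version and $\mu=O(\log n)$ in
the deterministic one. Each node contributes some edges to each sketch and floods
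them. Every sketch yields a deadline, and nodes fire at the earliest one.

Under a synchronized start, a sketch of scale $\ell$ will take $O(k\ell^k)$
rounds to build. We pad this to exactly $C_0k\ell^k$ rounds, for an absolute
integer constant $C_0$. So $W_0,\dots,W_j$ together take
\[
  t_j=C_0k(\ell_0^k+\dots+\ell_j^k)=\Theta(k\ell_j^k)
\]
rounds, a number known to all nodes.

\begin{figure}[ht]
\centering
\fbox{\begin{minipage}{0.93\textwidth}
From its activation, node $u$ runs the following tasks in parallel.
\begin{description}
\item[census:] Flood the identifier of $u$, and forward each new identifier once.
The census is \emph{closed} after two consecutive rounds with no new identifier.
\item[clock:] An initiator starts its clock at $0$. Send the clock in every round.
Set it to one more than the largest value held or received.
\item[sketches:] Build $W_0,W_1,\dots$ in turn, at half speed. That is, send the
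messages of simulated round $t$, tagged with $t$, in round $\tau_u+2t-1$, and
make the corresponding transition at the end of round $\tau_u+2t$.
\item[reports:] On finishing $W_j$, flood a report containing $j$, $u$ and the
edges contributed by $u$. Forward each new report once.
\item[firing:] Once the census is closed and all listed nodes have reported on
$W_j$, compute $F_j=2\diam(W_j)+3t_j$. Fire when the clock equals some computed
$F_j$.
\end{description}
\end{minipage}}
\caption{Algorithm.}
\label{fig:alg}
\end{figure}

\subsection{An Example}

For intuition, take $k=1$ and suppose that $n$ is known. Sample each node with
probability $n^{-1/3}$. A node with a sampled neighbor reports one link to such a
neighbor. Any other node probably has degree $O(n^{1/3}\log n)$, and it reports
all its links. Sampled nodes also report their distances to the sampled nodes
within $\ell+2$ hops. This makes about $n^{4/3}$ edges.

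The sketch loses at most $4$ on each stretch of $\ell$ hops, so its diameter is at
most $D+4\lceil D/\ell\rceil$. It is known everywhere by round $2D+O(\ell)$. The
deadline is therefore $2D+O(D/\ell+\ell)$, which is smallest for
$\ell\approx\sqrt D$. Nodes do not know $D$, so they try all scales.

\subsection{Sketches}

Sketches are a bounded-radius form of the emulators of Thorup and
Zwick~\cite{TZ}, and the stretch analysis follows~\cite{EP,TZ}. Let $k,\mu\ge1$
and $\ell\ge6k\mu$ be integers. Define
\[
  \rho_0=0,\qquad r_i=\ell^i+2\rho_i,\qquad \rho_{i+1}=\rho_i+\mu r_i .
\]
Since $\rho_{i+1}\le3\mu\rho_i+\mu\ell^i$, induction gives
$\rho_i\le2\mu\ell^{i-1}$, and hence $r_i\le2\ell^i$.

\begin{definition}
A \emph{sketch} of scale $\ell$ is a graph $W$ on $V$, in which each edge $ab$ has
weight $\dist(a,b)$, together with node sets $S_0=V,S_1,\dots,S_k$ and
$S_{k+1}=\emptyset$. For $0\le i\le k$, each $a\in S_i$ is designated as one of
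the following:
\begin{itemize}
\item \emph{promoted} at level $i$: it has an edge to a chosen parent in
$S_{i+1}\cap\ball(a,\mu r_i)$, possibly itself;
\item \emph{settled} at level $i$: it has edges to all of $S_i\cap\ball(a,r_i)$.
\end{itemize}
\end{definition}

\begin{lemma}\label{lem:stretch}
Every sketch satisfies $D\le\diam(W)\le D+24k\mu\,(D/\ell+\ell^{k-1})$.
\end{lemma}

\begin{proof}
The first inequality holds because weights are true distances. For the second,
start at any node $u=u_0$, and let $u_{i+1}$ be the parent of $u_i$ as long as
$u_i$ is promoted at level $i$. The \emph{rank} of $u$ is the index $i\le k$ at
which this stops. Note that $\dist_W(u,u_i)\le\rho_i$ whenever $u_i$ is defined.
Suppose that $u$ has rank $i$, that $w$ has rank at least $i$, and that
$\dist(u,w)\le\ell^i$. Then $\dist(u_i,w_i)\le r_i$, so $u_iw_i$ is an edge and
\begin{equation}\label{eq:jump}
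  \dist_W(u,w)\le\dist(u,w)+4\rho_i .
\end{equation}

Put $\xi_0=0$ and $\xi_i=(\ell+1)\xi_{i-1}+4\rho_i$. Consider a path in $G$ of
length at most $\ell^i$ whose nodes, except possibly one end, have rank at most
$i$. We claim that the distance in $W$ between its ends exceeds its length by at
most $\xi_i$. For $i=0$ this is~\eqref{eq:jump}. Let $i\ge1$. If no node of the
path has rank at least $i$, cut it into at most $\ell$ pieces of length at most
$\ell^{i-1}$ and use induction. Otherwise let $u$ and $w$ be the first and last
nodes of rank at least $i$. The parts up to $u$ and from $w$ on can be cut into at
most $\ell+1$ pieces in total, each satisfying the hypothesis for $i-1$. If
$u\ne w$, one of them has rank exactly $i$, and \eqref{eq:jump} handles the middle
part. This proves the claim.

The recurrence gives $\xi_i\le8\mu i(\ell+1)^{i-1}$. As $\ell\ge k$, we get
$\xi_k\le24k\mu\ell^{k-1}$. Finally, cut any shortest path into at most
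$D/\ell^k+1$ pieces of length at most $\ell^k$.
\end{proof}

The usual sampling rates depend on $n$. We use the sizes of balls instead,
letting the radius shrink as the level grows.

\begin{lemma}\label{lem:random}
Fix $k$ and let $\mu=1$. Under a synchronized start, and without knowledge of $n$,
a sketch can be built in $O(k\ell^k)$ rounds with $O(n\log n)$-bit messages. With
probability $1-O(n^{-2})$, the nodes contribute $O(n^{1+\gamma_k}\log n)$ edges
in total.
\end{lemma}

\begin{proof}
Let $R=2\ell^k$ and $q_i(a)=|\ball(a,2(k+1-i)R)|^{\gamma_k}$. For $0\le i\le k$,
node $a$ joins $S_i$ with probability $q_i(a)^{1-2^i}$, all choices being
independent. In particular $S_0=V$. A node $a\in S_i$ is promoted if
$\ball(a,r_i)$ meets $S_{i+1}$, and is settled otherwise. To implement this, flood
identifiers with hop counts for $2kR$ rounds, and then flood the memberships for
$R$ rounds.

Fix $a$ and $i$. Let $A=\ball(a,r_i)$ and $q=q(a,i)=\min_{b\in A}q_i(b)$, so that
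$1\le q\le n^{\gamma_k}$. Each node of $A$ joins $S_i$ with probability at most
$q^{1-2^i}$. Call $A$ \emph{small} if $|A|\le3q^{2^{i+1}-1}\ln n$.

Any $b,b'\in A$ are within distance $2R$. If $i=k$, this gives
$|A|\le q^{1/\gamma_k}$, so $A$ is small. If $i<k$, it gives
$q_{i+1}(b')\le q_i(b)$, so each node of $A$ joins $S_{i+1}$ with probability at
least $q^{1-2^{i+1}}$. Hence a ball that is not small misses $S_{i+1}$ with
probability at most $n^{-3}$.

We use the Chernoff bound $\Pr[Y\ge t]\le2^{-t/M}$, valid for a sum $Y$ of
independent variables in $[0,M]$ and $t\ge6\,\mathbb E Y$. It shows that a small
$A$ has $|A\cap S_i|\le18q^{2^i}\ln n$, except with probability $n^{-3}$. So with
probability $1-O(n^{-2})$, every level $i$ contributes at most $18Y_i\ln n$
edges, where
\[
  Y_i=\sum_{a\in V}\mathbf 1[a\in S_i]\;q(a,i)^{2^i}.
\]
The terms of $Y_i$ are independent. Each has mean at most $n^{\gamma_k}$ and value
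at most $n^{2^k\gamma_k}\le n^{2/3}$. Thus $Y_i\le6n^{1+\gamma_k}$, except with
probability $2^{-6n^{1/3}}$.
\end{proof}

\subsection{Firing Bounds}

We analyze the execution in which nodes keep running after they fire. It agrees
with the real execution up to the first firing.

\begin{lemma}\label{lem:delivery}
A node whose census is closed knows $V$, and its clock shows the round number.
After round $2D+3t_j$, every node has closed its census and holds all reports on
$W_j$.
\end{lemma}

\begin{proof}
Active nodes send in every round. So $|\tau_u-\tau_w|\le1$ for neighbors, and
$\tau_u\le D$ for all $u$.

The census is that of~\cite{ABC}, and we recall why it works. The identifier of
$w$ reaches $u$ in round $\tau_w+\dist(w,u)$. This number lies between $\tau_u$
and $2D$, equals $\tau_u$ for $w=u$, and changes by at most $2$ when $w$ moves to
a neighbor. By connectivity, two silent rounds occur only after the last arrival,
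and they have occurred by round $2D+2$.

No clock ever exceeds the round number. If $\tau_w=0$, the clock of $u$ is exact
from round $\dist(w,u)$ on, and hence from the time $u$ hears of $w$.

The messages of simulated round $t$ reach $u$ by round $(\tau_u+1)+2t-1$, in time
for its transition. So the simulation is faithful. All reports on $W_j$ exist
after round $D+2t_j$, and they arrive within $D$ more rounds.
\end{proof}

\begin{proposition}[firing bound]\label{pro:fire}
All nodes fire in the same round. For every real $\ell\ge6k\mu$, this round is at
most $2D+O(k\mu D/\ell+k(2\ell)^k)$, with an absolute implied constant.
\end{proposition}

\begin{proof}
By Lemma~\ref{lem:delivery}, a node that computes $F_j$ obtains the true value and
has an exact clock. So nobody fires before round $F=\min_jF_j$. Since
$F_j\ge2D+3t_j$, every node has computed $F_j$ by round $F_j$. So everybody fires
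in round $F$. To bound $F$, take $j$ with $\ell\le\ell_j<2\ell$ and apply
Lemma~\ref{lem:stretch}.
\end{proof}

\begin{theorem}[upper bounds]\label{the:upper}
Fix $k\ge1$. There are randomized algorithms that do not know $n$, use messages of
$O(n^{1+\gamma_k}\log^3n)$ bits with probability $1-O(1/n)$, and always achieve
the following.
\begin{enumerate}
\item All nodes fire together by round $2D+O(D^{k/(k+1)})$.
\item Given $s\ge2$, every node outputs an upper bound on $D$ by round $2D+s$. If
$s\le D$, this bound is $D+O(D/s^{1/k})$.
\end{enumerate}
\end{theorem}

\begin{proof}
Use Lemma~\ref{lem:random}. For (1), take $\ell=6kD^{1/(k+1)}$ in
Proposition~\ref{pro:fire}. Firing occurs within $O(n)$ rounds, so only the first
$O(\log n)$ scales are involved. With probability $1-O(1/n)$, all their reports
together have $O(n^{1+\gamma_k}\log^3n)$ bits.

For (2), take the largest $j$ with $3t_j\le s$, build and flood only $W_j$, and
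output its diameter. Here $\ell_j=\Theta(s^{1/k})$, and Lemmas~\ref{lem:stretch}
and~\ref{lem:delivery} give the claim. No clock is needed, and tags can be taken
modulo $2$. If there is no such $j$, then $s=O(1)$. Each node then outputs twice
its eccentricity, which it knows by round $2D+2$ if the census carries hop counts.
\end{proof}

\subsection{Removing Randomness and Reducing Bandwidth}

In this subsection nodes know $n$ and the length $\beta=O(\log n)$ of the
identifiers. We replace sampling by the ruling sets of~\cite{AGLP}, as Elkin and
Matar~\cite{EM} do for spanners.

\begin{lemma}\label{lem:det}
Let $\mu=2\beta$. Under a synchronized start, a sketch can be built
deterministically in $O(k\ell^k)$ rounds with $O(n\log n)$-bit messages, with the
nodes contributing at most $(k+1)n^{1+\gamma_k}$ edges.
\end{lemma}

\begin{proof}
Let $M_i=n^{2^i\gamma_k}$. A node $a\in S_i$ is settled if
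$|S_i\cap\ball(a,r_i)|\le M_i$, and is promoted otherwise. The promoted nodes are
the candidates for $S_{i+1}$. For each bit position in turn, a candidate whose
identifier has bit $1$ withdraws if a remaining candidate with bit $0$ lies within
distance $2r_i$. The survivors form $S_{i+1}$. They are more than $2r_i$ apart,
and every promoted node is within $2\beta r_i$ of one of them.

The balls of radius $r_i$ around the survivors are disjoint. So
$|S_{i+1}|\le|S_i|/M_i$, and $|S_i|\le n^{1-(2^i-1)\gamma_k}$. In particular
$|S_k|\le M_k$, so all of $S_k$ is settled. Level $i$ contributes at most
$|S_i|M_i\le n^{1+\gamma_k}$ edges. Every step is a bounded flood of identifiers
with hop counts. Level $i<k$ takes $O(\mu r_i)=O(\ell^{i+1})$ rounds, and level
$k$ takes $r_k$ rounds.
\end{proof}

\begin{theorem}[deterministic bounds]\label{the:det}
If $n$ and $\beta$ are known, all nodes can fire together deterministically:
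\begin{enumerate}
\item by round $2D+O((D\log n)^{k/(k+1)}+\log^kn)$, with bandwidth
$O(n^{1+\gamma_k}\log n)$, for any fixed $k\ge1$;
\item by round $2D+D/\log n+2^{O((\log\log n)^2)}$, with bandwidth $O(n\log n)$,
for $n\ge4$.
\end{enumerate}
\end{theorem}

\begin{proof}
Use Lemma~\ref{lem:det}, and pipeline the reports as in~\cite{Topkis}. Split each
report into $O(\log n)$-bit records, one per edge and one stating the number of
edges. Order all records by scale, breaking ties lexicographically. In each round
a node sends the $b=\lceil n^{1+\gamma_k}\rceil$ smallest records that it holds
and has not yet sent, or all of them if there are fewer.

We check that Lemma~\ref{lem:delivery} survives. Let $x$ be a record of $W_j$, and
let $Y$ be the set of records up to and including $x$. Then
$|Y|\le(j+1)(k+2)b\le t_jb$. Let $u_0,u_1,\dots$ be a path from the author of $x$,
and put $t^*=D+2t_j$. We claim that by round $t^*+i+a$, node $u_i$ has sent $x$ or
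at least $ab$ records of $Y$.

Use induction on $i+a$; the case $a=0$ is trivial. Before round $t^*+i+a$, node
$u_i$ holds $x$ or at least $ab$ records of $Y$, either as the author or by the
claim for $u_{i-1}$. It has already sent $x$ or at least $(a-1)b$ records of $Y$.
In that round it sends either $b$ more records of $Y$ or all those pending. This
proves the claim. With $a=t_j$, the record $x$ reaches every node by round
$2D+3t_j$.

So Proposition~\ref{pro:fire} applies. For (1), take
$\ell=\max\{6k\mu,(\mu D)^{1/(k+1)}\}$. For (2), take
$k=\lceil\log\log n\rceil$, so that $n^{\gamma_k}\le2$, and let $\ell$ be a large
constant times $k\mu\log n$.
\end{proof}

\section{Lower Bounds}
\label{sec:lower}

The algorithm compresses each region of the network before knowing which routes
through it will matter. We build networks in which this cannot be avoided. Each
region stores a long bit string, and links some distance away select one bit.
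Errors on that bit add up along a chain of regions.

Throughout this section we assume that no message ever exceeds $B$ bits.
Suppressing longer messages does not affect the successful executions.

\subsection{Gadgets}

\begin{definition}
A \emph{gadget} with $N$ pairs, \emph{length} $\lambda\ge1$ and \emph{gap}
$\Delta\ge1$ is a graph $H$ with node pairs $(a_p,b_p)$ and edge sets $E_p$, for
$1\le p\le N$, such that for every $p$:
\begin{enumerate}
\item some $a_p$--$b_p$ path of length $\lambda$ avoids $E_{p'}$ for all $p'\ne p$;
\item every $a_p$--$b_p$ path that avoids $E_p$ has length at least
$\lambda+\Delta$.
\end{enumerate}
For $X\in\{0,1\}^N$, let $H_X$ be $H$ without the sets $E_p$ for which $X_p=0$.
\end{definition}

The next construction is due to Abboud, Bodwin and Pettie~\cite[Section~2]{ABP}.
We include a proof of the form that we need.

\begin{lemma}\label{lem:abp}
For every $k\ge1$ and $\eta>0$ there is a $C$ with the following property. For all
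integers $\ell\ge2$ and $P\ge1$, there is a gadget with at least $P^{2^k}$ pairs,
at most $\ell^CP^{2^k-1+\eta}$ nodes, length at most $k(2\ell)^k$, and gap
$2(2\ell-1)^{k-1}$.
\end{lemma}

\begin{proof}
We build gadgets $H_1,\dots,H_k$, where $H_i$ has length $\lambda_i$ and gap
$\Delta_i=2(2\ell-1)^{i-1}$. The nodes of $H_i$ lie in layers $0,\dots,\lambda_i$,
and edges join consecutive layers. The first layer consists of $P_i$
\emph{inputs} and the last of $P_i$ \emph{outputs}. The pairs are distinct
input--output pairs. We start with $H_1=K_{P,P}$. Each of its edges is a pair, and
$E_p$ consists of that edge.

Let $H_{i-1}$ be given. Fix a large integer $\kappa$, and put
$M=\lceil(\kappa P_{i-1})^{1/(\kappa-2)}\rceil$. The vectors of
$\{0,\dots,M-1\}^\kappa$ have at most $\kappa M^2$ different Euclidean norms. So
there is a set $Q$ of $P_{i-1}$ such vectors with a common norm, as in Behrend's
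construction~\cite{Behrend}. Let $\Gamma=\mathbb Z_{\ell M}^\kappa$. For
$x,x_1,\dots,x_\ell\in Q$,
\begin{equation}\label{eq:convex}
  x_1+\dots+x_\ell=\ell x\ \text{ in }\Gamma
  \quad\Longrightarrow\quad x_1=\dots=x_\ell=x,
\end{equation}
because no coordinate wraps around and Euclidean balls are strictly convex. Index
the inputs of $H_{i-1}$ by $Q$, and likewise its outputs.

The graph $H_i$ has a \emph{site} $(t,\alpha,\alpha')$ for each $0\le t\le2\ell$
and $\alpha,\alpha'\in\Gamma$. Sites with $t=0$ or $t=2\ell$ are single nodes, and
they are the new inputs and outputs. Every other site is a copy of $H_{i-1}$.
Sites are joined by \emph{connectors}, which are paths of length $\Delta_i/2$. For
each $t<2\ell$ and $x\in Q$, a connector leads from $(t,\alpha,\alpha')$
\begin{itemize}
\item to $(t+1,\alpha+x,\alpha')$ if $t$ is even, attached at input $x$ of both
sites;
\item to $(t+1,\alpha,\alpha'+x)$ if $t$ is odd, attached at output $x$ of both
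sites.
\end{itemize}
At a single-node site, connectors attach to that node. Reading the copies with
even $t$ backwards makes $H_i$ layered, with
$\lambda_i=(2\ell-1)\lambda_{i-1}+\ell\Delta_i\le i(2\ell)^i$.

For each $\alpha,\alpha'\in\Gamma$ and each pair $(x,y)$ of $H_{i-1}$, create a
pair $p$ with ends $(0,\alpha,\alpha')$ and
$(2\ell,\alpha+\ell x,\alpha'+\ell y)$. These pairs are distinct. The \emph{route}
of $p$ uses connectors labeled $x$ and $y$ alternately, and it crosses each copy
by the path that property (1) provides for $(x,y)$. Let $E_p$ be the union of the
sets $E_{(x,y)}$ in the $2\ell-1$ copies on the route.

Another pair with the same $(x,y)$ uses different copies. For a pair with a
different $(x,y)$, induction applies inside each copy. So the route satisfies
property (1).

For property (2), take a simple path between the ends of $p$ that avoids $E_p$. If
it traverses a connector backwards, the layering forces its length to be at least
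$\lambda_i+\Delta_i$. Otherwise it uses one connector for each $t$, and
by~\eqref{eq:convex} these are the connectors of the route. It then loses at least
$\Delta_{i-1}$ in each of $2\ell-1$ copies, which is $\Delta_i$ in total.

It remains to count. Put $\theta=\kappa/(\kappa-2)$. Then $P_i=|\Gamma|^2$ lies
between $P_{i-1}^2$ and $\ell^{O(1)}P_{i-1}^{2\theta}$, with constants depending
on $k$ and $\kappa$. Step $i$ multiplies the number of pairs by $P_i$, and the
number of nodes by at most $\ell^{O(1)}P_i$. Hence $H_k$ has at least $P^{2^k}$
pairs and at most $\ell^{O(1)}P^{\theta^k(2^k-1)}$ nodes. Take $\kappa$ large
enough.
\end{proof}

\subsection{The Hard Networks}

Take a gadget with $\nu$ nodes, $N$ pairs, length $\lambda$ and gap $\Delta$. Let
$\sigma,g,D,n,B$ be positive integers satisfying
\begin{gather}
  \lambda,\Delta\le\sigma\le D/64,\qquad g\le\frac{D\Delta}{64\sigma},
  \label{eq:shape}\\
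  n\ge2\nu D^2,\qquad N\ge32DB.\label{eq:size}
\end{gather}
We will hide a difference of $g$ in the diameter for $\sigma$ extra rounds. Put
\[
  h=\Bigl\lceil\frac{D+g}2\Bigr\rceil,\qquad L=2(D-h),\qquad
  m=\Bigl\lfloor\frac D{14\sigma}\Bigr\rfloor,\qquad
  \Lambda=\lambda+4\sigma+2 .
\]
We have $g\le D/64$, $\Lambda\le7\sigma$ and $m\ge D/(21\sigma)$. It follows that
\begin{equation}\label{eq:arith}
  h\ge32\sigma,\qquad D-g-1\le L<D,\qquad
  m\Lambda+4\sigma\le L,\qquad m\Delta\ge3g .
\end{equation}
For $X\in\{0,1\}^N$ and $1\le p\le N$, the network $G(X,p)$ is built as follows.
All added paths have new interior nodes, and identifiers do not depend on $X$
or~$p$.

\paragraph{Blocks.} A block contains a copy of $H_X$ and an \emph{apex}, joined to
each node of the copy by a path of length $\sigma$. From each node of the copy
hangs a path of length $2\sigma$, its \emph{lead}, which ends in a \emph{tip}.

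\paragraph{Core.} Take $m$ blocks and nodes $j_0,\dots,j_m$. In block $t$, link
the tip of $a_p$ to $j_{t-1}$ and the tip of $b_p$ to $j_t$. Add a path of length
$2\sigma$ from $j_0$ to a new node $x_0$. Add a path of length
$L-m\Lambda-2\sigma\ge2\sigma$ from $j_m$ to a new node $x_1$. A node of a block
is \emph{inner} if it is within distance $\sigma$, in the block, of the copy of
$H_X$. All other core nodes are \emph{outer}.

\paragraph{Frame.} Add nodes $v,z,z'$. Join $v$ to $z$ by a path of length $D-h$,
and $z$ to $z'$ by a path of length $\sigma$. Join $z$ to each outer node by a
path of length $h$, and $z'$ to each inner node by a path of length $h-\sigma$.
The frame is a tree rooted at $v$. Its leaves are the core nodes, all at depth
$D$. Let $e$ be the link from $z'$ to its parent.

\paragraph{Padding.} The core has at most $4\sigma\nu m+D\le\nu D$ nodes, so we
have used at most $\nu D^2+1$ nodes. Bring the total to $n$ by adding \emph{twins}
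of $x_0$, each linked to the two neighbors of $x_0$. There are at least $3D$
twins.

\medskip
Twins do not change the distances between other nodes, and they have the same
distances to those nodes as $x_0$ has. We ignore them when computing distances.
Core links join nodes of equal depth, so $\dist(v,x)$ is the depth of $x$,
whatever $X$ and $p$ are. The only initiator is $v$.

Let $Z_X$ be the set of nodes in the copies of $H_X$. Let $Z_p$ consist of all
tips and all core nodes outside the blocks. As node sets, these do not depend on
$X$ or $p$. The links that depend on $X$ have both ends in $Z_X$, and those that
depend on $p$ have both ends in $Z_p$.

\begin{lemma}\label{lem:far}
Both ends of $e$ are at distance at least $h$ from $Z_p$. In $G(X,p)-e$, the node
$v$ is at distance at least $D+\sigma$ from $Z_X$.
\end{lemma}

\begin{proof}
A path from an end of $e$ to $Z_p$ that visits $z$ has length at least $h$. One
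that avoids $z$ must descend from $z'$ to an inner node, and later traverse the
outer half of a lead. Its length is at least $(h-\sigma)+\sigma$.

In $G(X,p)-e$, a path from $v$ first meets the core at an outer node, after at
least $D$ steps. To reach $Z_X$ it must then traverse the inner half of a lead, or
a frame path of length at least $h-\sigma\ge\sigma$.
\end{proof}

\begin{lemma}\label{lem:gap}
If $X_p=1$, then $G(X,p)$ has diameter exactly $D$. If $X_p=0$, then
$\dist(x_0,x_1)\ge D+g$.
\end{lemma}

\begin{proof}
Let $X_p=1$. We first show that the core has diameter at most $L$. It contains an
$x_0$--$x_1$ path of length $L$ through all core nodes outside the blocks, and
this path spends $\Lambda$ steps between consecutive nodes $j_t$. Every node of
block $t$ is within $3\sigma$ of its apex. It is therefore within
$6\sigma+1\le\Lambda+2\sigma$ of both $j_{t-1}$ and $j_t$. So two nodes of one
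block are within $6\sigma\le L$, and nodes of different blocks are within
$m\Lambda+4\sigma\le L$. A block node is also within $L$ of every core node
outside the blocks, because both end paths have length at least $2\sigma$.

Every descendant of $z$ lies on a path of length $h$ from $z$ to the core. Two
such nodes therefore lie on a closed walk of length at most $2h+L=2D$, and they
are within distance $D$. A node on the path from $v$ to $z$ is within $D$ of every
node through the frame. Finally, $\dist(v,x_0)=D$.

Let $X_p=0$, and take a simple $x_0$--$x_1$ path. If it leaves the core, it visits
$z$ or $z'$. Both are at distance at least $h$ from $x_0$ and from $x_1$, the
latter by Lemma~\ref{lem:far}. So the length is at least $2h\ge D+g$. If the path
stays in the core, it goes from $a_p$ to $b_p$ in each block. This takes at least
$\lambda+\Delta$ steps inside $H_X$, and at least $2\sigma\ge\lambda+\Delta$ steps
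through the apex. By~\eqref{eq:arith}, the length is at least $L+m\Delta\ge D+g$.
\end{proof}

\subsection{What the Initiator Can Learn}

\begin{lemma}\label{lem:local}
Let two networks on the same nodes differ only in links with both ends in a set
$Z$. Suppose that in both, $Z$ is at distance at least $\tau\ge1$ from the only
initiator $v$. With the same random bits, a node $x$ has the same state in both
networks after any round $t<\tau+\dist(x,Z)$.
\end{lemma}

\begin{proof}
Note that $\dist(x,Z)$ is the same in both networks. Use induction on $t$. If
$x\in Z$, it is still quiescent. Otherwise it has the same links in both networks,
and the hypothesis applies to $x$ and its neighbors after round $t-1$.
\end{proof}

\begin{lemma}\label{lem:index}
Assume \eqref{eq:shape} and~\eqref{eq:size}, and let $T=2D+\sigma-1$. For an
algorithm of bandwidth $B$, no event determined by the states of $v$ up to round
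$T$ can have probability at least $4/5$ in every $G(X,p)$ with $X_p=1$, and at
most $1/5$ in every $G(X,p)$ with $X_p=0$.
\end{lemma}

\begin{proof}
Suppose that such an event exists. Let Alice hold $X$, let Bob hold $p$, and let
them share the random bits. By Lemma~\ref{lem:far}, and Lemma~\ref{lem:local} with
$Z=Z_p$, the states of the ends of $e$ after rounds $t<D+h$ do not depend on $p$.
So Alice can compute all messages that cross $e$ in rounds $1,\dots,D+h$. She
sends them to Bob, using $2(D+h)(B+1)\le8DB$ bits.

Let $\dist^-(x)$ be the distance from $x$ to $Z_X$ in $G(X,p)-e$. It does not
depend on $X$. Call $(x,t)$ \emph{accessible} if
\[
  t<D+\dist^-(x)\qquad\text{and}\qquad t+\dist(v,x)\le T .
\]
By induction on $t$, Bob can compute the state of $x$ after round $t$ for every
accessible pair. If $x\in Z_X$, then $t<D$ and $x$ is quiescent. Otherwise Bob
knows the links of $x$, which settles the case $t=0$. For $t\ge1$, the pair
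$(x,t-1)$ is accessible, and so is $(y,t-1)$ for every link $xy\ne e$. If $x$ is
an end of $e$, then $\dist(v,x)\ge D-h+\sigma-1$. Hence $t\le D+h$, and Alice has
supplied the remaining message.

By Lemma~\ref{lem:far}, $(v,t)$ is accessible for all $t\le T$. So Bob learns
$X_p$ with error probability at most $1/5$. We finish with the standard bound for
the index problem (see~\cite{KNR}). Let $X$ be uniform, let $\Pi$ be Alice's
message, and let $\omega$ be the random bits. By independence of the bits of $X$
and Fano's inequality,
\[
  8DB\ge I(X;\Pi\mid\omega)\ge\sum_{p=1}^N I(X_p;\Pi\mid\omega)
  \ge\bigl(1-\mathrm H(1/5)\bigr)N>N/4,
\]
where $\mathrm H$ is binary entropy. This contradicts~\eqref{eq:size}.
\end{proof}

A firing algorithm need not estimate the diameter explicitly. The next proof
shows that its firing time does so.

\begin{proposition}[firing delay]\label{pro:delay}
Assume \eqref{eq:shape} and~\eqref{eq:size} with $g=\sigma+2$. Then no algorithm
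that solves the firing squad problem with bandwidth $B$ fires before round
$2D+\sigma$ on all $n$-node networks of diameter $D$.
\end{proposition}

\begin{proof}
Suppose that one does, and consider the event that $v$ fires by round
$T=2D+\sigma-1$. If $X_p=1$, it has probability at least $9/10$, by
Lemma~\ref{lem:gap}.

Let $X_p=0$. Form $G'$ from $G(X,p)$ by detaching the twins and arranging them in
a path that hangs from $x_0$. The end of this path is at distance at least $4D$
from $v$, so it is quiescent after round $T$. Hence, in $G'$, node $x_1$ fires by
round $T$ with probability at most $1/10$.

Let $Z$ consist of $x_0$, its two original neighbors and the twins. In both
networks $Z$ is at distance $D-1$ from $v$, and at distance at least $D+g-1$ from
$x_1$. Since $T<2D+g-2$, Lemma~\ref{lem:local} gives the same bound of $1/10$ for
$x_1$ in $G(X,p)$. There $v$ and $x_1$ fire together with probability at least
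$9/10$. So $v$ fires by round $T$ with probability at most $1/5$, contradicting
Lemma~\ref{lem:index}.
\end{proof}

\subsection{The Hierarchy}

\begin{theorem}[lower bounds]\label{the:lower}
For every $k\ge1$ there are $c,D_0>0$, and for every $\varepsilon>0$ there is a
$\delta>0$, such that the following holds. Let $n$ be sufficiently large,
$D_0\le D\le n^\delta$ and $B\le n^{1+\gamma_{k-1}-\varepsilon}$. On $n$-node
networks of diameter $D$:
\begin{enumerate}
\item no algorithm that solves the firing squad problem with bandwidth $B$ can
guarantee firing by round $2D+cD^{k/(k+1)}$;
\item for $2\le s\le cD$, no algorithm that bounds the diameter with bandwidth $B$
can guarantee outputs of at most $D+cD/s^{1/k}$ by round $2D+s$.
\end{enumerate}
\end{theorem}

\begin{proof}
For any integer $2\le\ell\le D$, apply Lemma~\ref{lem:abp} with
\[
  P=\Bigl\lfloor\bigl(n/(2D^2\ell^C)\bigr)^{1/(2^k-1+\eta)}\Bigr\rfloor .
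\]
Then $n\ge2\nu D^2$. Since $2D^2\ell^C\le n^{(C+3)\delta}$, we also have
\[
  N=\Omega\bigl(n^{(1-(C+3)\delta)\,2^k/(2^k-1+\eta)}\bigr).
\]
Now $2^k/(2^k-1)=1+\gamma_{k-1}$. Choose first $\eta$ and then
$\delta\le\varepsilon/4$ so small that the last exponent is positive and at least
$1+\gamma_{k-1}-\varepsilon/2$. Then \eqref{eq:size} holds for large $n$. Put
$\sigma=k(2\ell)^k$, so that $\lambda,\Delta\le\sigma$ and $\Delta\ge\ell^{k-1}$.

For (1), take $\ell=\lfloor(D/(128k^24^k))^{1/(k+1)}\rfloor$, which is at least
$2$ if $D_0$ is large. Then $64\sigma(\sigma+2)\le128\sigma^2\le D\Delta$. This
gives \eqref{eq:shape} with $g=\sigma+2$. Proposition~\ref{pro:delay} applies, and
$\sigma=\Theta(D^{k/(k+1)})$.

For (2), take the least $\ell\ge2$ with $\sigma>s$. Then $\sigma\le k4^ks$, which
is at most $D/64$ if $c$ is small. So \eqref{eq:shape} holds with
$g=\lfloor D\Delta/(64\sigma)\rfloor=\Theta(D/s^{1/k})$. Consider the event that
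$v$ outputs a number smaller than $D+g$ by round $2D+s$. If $c$ is small, the
supposed guarantee and Lemma~\ref{lem:gap} give it probability at least $9/10$
when $X_p=1$, and at most $1/10$ when $X_p=0$. This contradicts
Lemma~\ref{lem:index}.
\end{proof}

Theorems~\ref{the:upper} and~\ref{the:lower} together give the main result.

\begin{corollary}
Fix $k\ge1$ and $\varepsilon>0$, and take $c,D_0,\delta$ as above. Let $n$ be
sufficiently large, $D_0\le D\le n^\delta$ and
$n^{1+\gamma_k+\varepsilon}\le B\le n^{1+\gamma_{k-1}-\varepsilon}$. For
randomized algorithms, the optimal firing time is $2D+\Theta(D^{k/(k+1)})$. For
$2\le s\le cD$, the best upper bound on the diameter that can be guaranteed by
round $2D+s$ is $D+\Theta(D/s^{1/k})$. The implied constants depend only on $k$.
\end{corollary}

At the bandwidth of~\cite{ABC}, graphs of large girth serve as gadgets, and the
excess becomes linear in $D$.

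\begin{theorem}[near-linear bandwidth]\label{the:linear}
Let $B=O(n\log n)$, let $n$ be sufficiently large, and let
$600\le D\le\log n/\log\log n$. No algorithm that solves the firing squad problem
with bandwidth $B$ fires by round $2.01D$ on all $n$-node networks of
diameter~$D$.
\end{theorem}

\begin{proof}
Let $\sigma=\lfloor D/64\rfloor-2>D/100$ and
$\nu=\lfloor n/(2D^2)\rfloor\ge\sqrt n$. Put $q=\nu^{1/(\sigma+1)}$, so that
$q\ge\log^{32}n$. We use the deletion argument of Erd\H os~\cite{Erdos}. A random
graph on $\nu$ nodes with edge probability $q/\nu$ has, in expectation,
$(\nu-1)q/2$ edges and at most $\sum_{i=3}^{\sigma+1}q^i/6\le\nu/3$ cycles of
length at most $\sigma+1$. Deleting an edge from each such cycle yields some graph
with $N\ge\nu q/4$ edges and girth at least $\sigma+2$.

Make each edge a pair, with $E_p$ consisting of that edge. This is a gadget with
$\lambda=1$ and $\Delta=\sigma$. Conditions \eqref{eq:shape} and~\eqref{eq:size}
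hold with $g=\sigma+2$, so Proposition~\ref{pro:delay} applies.
\end{proof}

\section{Related Work}
\label{sec:related}

The model and the census come from Almeida, Baquero and Cunha~\cite{ABC}. That
paper gives upper bounds and does not consider simultaneous termination. Compared
with firing in round $3D+1$ after running its algorithm, Theorem~\ref{the:upper}
saves $D-o(D)$ rounds as $D$ grows, at any bandwidth $n^{1+\Omega(1)}$.
Theorem~\ref{the:det} does so at the original bandwidth, if $n$ is known and $D$
is large enough. Our nodes obtain only an upper bound on the diameter, whereas
theirs obtain its exact value.

The firing squad problem has mostly been studied for finite automata, starting
with the line~\cite{Moore}. Schmid and Worsch~\cite{SW} treat lines with several
initiators that start at different times. For general graphs, Nishitani and
Honda~\cite{NH} fire within $3r+1$ steps, where $r$ is the eccentricity of the
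single initiator. This is essentially optimal in terms of $r$, but it can be
$3D+1$. Goldstein and Kobayashi~\cite{GK} connect the problem to the diameter.
They show that a minimal-time solution for directed networks of automata would
give a very fast sequential diameter algorithm. Their obstacle is computational,
while ours is unconditional and allows unlimited local computation. Charron-Bost
and Moran~\cite{CM} study message-passing solutions in dynamic networks. We are
not aware of earlier work on how the excess over $2D$ depends on the bandwidth.

Reductions from communication complexity give lower bounds of about $n/B$ rounds
for the diameter~\cite{FHW,ACK}. These say nothing once $B\ge n$. The use of long
paths to keep information apart for a limited time goes back to Peleg and
Rubinovich~\cite{PR} and Das Sarma et al.~\cite{DS}. In our networks the frame
places the whole core at distance exactly $D$ from the initiator without
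increasing the diameter beyond $D$. This is what allows a lower-order term in the
time to be detected.

The exponents $1+\gamma_k$ come from graph compression. The example with $k=1$ is
a truncated form of the emulator of Dor, Halperin and Zwick~\cite{DHZ}. The
general construction follows Elkin and Peleg~\cite{EP} and Thorup and
Zwick~\cite{TZ}, and related distributed constructions appear in~\cite{DGPV,EM}.
Abboud and Bodwin~\cite{AB} and Abboud, Bodwin and Pettie~\cite{ABP} proved the
matching bounds for compression, and the gadgets of Lemma~\ref{lem:abp} are
theirs. Those results concern an encoder that sees the whole graph. With about
$n^{1+\gamma_k}$ bits, such an encoder achieves error $O(D^{1-1/k})$ at distance
$D$, which is a constant for $k=1$. A firing squad must also pay for the time
spent encoding, and this raises the exponent to $k/(k+1)$.

\section{Conclusions}
\label{sec:concl}

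With $O(n\log n)$-bit messages, every node knows by round $2D+2$ that it has heard
from all the others. Stopping together takes longer. For diameters between a
constant and a small power of $n$, and bandwidth exponents in $(1,2)$ other than
the thresholds $4/3,8/7,16/15,\dots$, we have determined the extra time for
randomized algorithms up to a constant factor. Additional bandwidth improves its
order only when a threshold is crossed.

We have not determined the optimal time at the thresholds or for larger
diameters, nor whether the logarithmic factors of the deterministic algorithm are
needed. At bandwidth $O(n\log n)$ and $600\le D\le\log n/\log\log n$, the optimal
time lies between $2.01D$ and $3D+1$, and we leave its leading constant open.

\end{document}
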